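# On the Complexity of Mining Bounded-Size Itemsets from the Crowd: Tight Query Bounds and Conditional Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Amsterdamer and Milo model crowd mining as the identification of frequent itemsets through yes/no questions, guided by a known taxonomy of $n$ items. They leave open the output-sensitive complexity of the variant in which only itemsets of at most $k$ items are mined and asked about. They also ask how the number of questions trades off against the time spent choosing them. We address both questions for this variant.

Let $B$ be the number of maximal frequent and minimal infrequent itemsets. For fixed $k$, the worst-case number of questions for outputs with $B\le s$ is $\Theta(\min\{ns,n^k\})$. Our main result is a family of taxonomies on which $O(B)$ questions suffice whenever $B\le n^{1-\varepsilon}$, but on which no polynomial-time algorithm manages with $n^{1-\varepsilon}B$ questions unless $\mathrm{NP}=\mathrm{RP}$. The exponent is optimal. For $k=2$, assuming $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, we obtain a gap of $O(n^{1+\varepsilon})$ versus $n^{2-\varepsilon}$ questions under a suitable bound on $B$. This gap survives preprocessing of the taxonomy.

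## 1 Introduction

Some data about human habits is never written down and can be mined only by asking people. Consider a researcher who wants to know which home remedies are commonly used together. She can ask whether a given combination is frequent, and use a taxonomy to draw further conclusions: if ginger tea with honey is frequent, then so is tea with honey. People cannot reasonably be asked about long combinations, so she restricts attention to those with at most $k$ items.

Amarilli, Amsterdamer and Milo [1] formalized this task with two costs. The *crowd complexity* counts questions, and the *computational complexity* measures the work of selecting them. The output is the *border*, which consists of the maximal frequent and the minimal infrequent itemsets. For itemsets of unrestricted size, they find a border of size $B$ with $O(nB)$ questions. For itemsets of size at most $k$, they have a lower bound of $B$ and no output-sensitive upper bound. They pose three problems:

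1. Improve the trivial bound of $O(n^k)$ questions for $k$-itemsets [1, §3.3].
2. Improve the trivial computational lower bound $B$ for $k$-itemsets [1, §4.2].
3. Understand the tradeoff between the two costs [1, §8].

Their evidence for a tradeoff is that one particular question-selection rule is hard to compute. As they note, this does not exclude other efficient strategies. We prove lower bounds that apply to all strategies.

**Results.** Table 1 summarizes our bounds. All of them concern bounded-size itemsets, and we claim nothing about the unrestricted case.

We first settle the worst-case crowd complexity. A polynomial-time algorithm asks at most $(n+1)B$ questions. On some taxonomies the factor $n$ is necessary, even with randomness and unlimited time, up to the point where a constant fraction of all itemsets must be queried.

Our main result concerns taxonomies on which the factor $n$ is *not* necessary. We construct taxonomies where an algorithm with unlimited time needs only $O(B)$ questions for $B\le n^{1-\varepsilon}$. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time algorithms still lose a factor $n^{1-\varepsilon}$ on them. By our upper bound, no loss greater than $n+1$ is possible.

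In that construction the difficulty lies in the taxonomy, and one expensive precomputation would remove it. Under a stronger assumption and for $k=2$, we move the difficulty into the crowd's data. Efficient algorithms then need a nearly quadratic number of questions where a nearly linear number is enough.

| Setting | Unlimited time | Polynomial time | Assumption |
|---|---|---|---|
| Fixed $k$, worst taxonomy, $B\le s$ (Thms. 3.3, 3.5) | $\Theta(\min\{ns,n^k\})$ | $\Theta(\min\{ns,n^k\})$ | none |
| Fixed $k$, taxonomies of Thm. 4.5, $B\le n^{\varepsilon}$ | $O(B)$ | more than $n^{1-\varepsilon}B$ | $\mathrm{NP}\ne\mathrm{RP}$ |
| $k=2$, taxonomies and bound on $B$ of Thm. 4.6 | $O(n^{1+\varepsilon})$ | more than $n^{2-\varepsilon}$, even with advice | $\mathrm{UP}\not\subseteq\mathrm{P/poly}$ |

*Table 1: Worst-case numbers of crowd queries.*

Finally, when $k$ is part of the input, no deterministic algorithm runs in time polynomial in $n$ and $B$ unless $\mathrm P=\mathrm{NP}$ (Prop. 4.7).

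**Paper organization.** Section 2 fixes the model. Section 3 treats crowd complexity, and Section 4 its interaction with computation. Section 5 discusses related work and Section 6 concludes.

## 2 Preliminaries

We use the model of [1]. A *taxonomy* $\Psi$ is a partial order on $n$ items. If $i\le i'$, then $i$ is an *ancestor* of $i'$ and $i'$ is a *descendant* of $i$. We also say that $i$ is *below* $i'$, and we add the word *proper* when $i\ne i'$. An *ideal* is a set of items closed under ancestors. We write $\max X$ for the set of maximal items of $X$, and $[m]$ for $\{1,\dots,m\}$.

**Itemsets and borders.** An *itemset* is an antichain of at most $k$ items. The integer $k\ge1$ is fixed except in Section 4.4, and asymptotic constants may depend on it. For itemsets, $A\le A'$ means that each item of $A$ is below some item of $A'$. The resulting poset is the *$k$-itemset taxonomy*.

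A *predicate* labels each itemset frequent or infrequent, in such a way that everything below a frequent itemset is frequent. Every predicate arises from a database [1, §3.1]. Its maximal frequent itemsets (MFIs) and minimal infrequent itemsets (MIIs) form its *border*, of size
$$B=|\mathit{mfi}|+|\mathit{mii}|.$$
Every itemset is either below an MFI or above an MII.

**Problem statement.** An algorithm receives $\Psi$ and may query the label of any itemset. An itemset is *classified* once it is below an itemset reported frequent or above one reported infrequent. A deterministic algorithm that is correct on all predicates must query the whole border [1, 15], so $B$ is the natural benchmark.

A randomized algorithm *identifies a predicate with $Q$ queries* if it outputs the border with probability at least $2/3$ and makes at most $Q$ queries in expectation. By Markov's inequality, with probability at least $1/2$ it is correct and makes at most $6Q$ queries.

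## 3 Crowd Complexity

### Lower Bound

We start with a way to place many independent search problems on the same items. It will be used again in Section 4.3.

Let $G$ be a poset with a least item $\bot$ and a greatest item $\top$. The taxonomy $G[u]$ consists of $G$, a set $U$ of $u$ pairwise incomparable *addresses*, and an item $\hat y$ above all addresses. The new items are incomparable to those of $G$. For an ideal $I$ of $G$, let $B(I)$ be the number of maximal items of $I$ plus the number of minimal items of $G\setminus I$.

**Lemma 3.1.** *Choose a nonempty proper ideal $I_J$ of $G$ for each $(k-1)$-subset $J$ of $U$. Declare an itemset of $G[u]$ infrequent exactly when*

- *it contains $\hat y$ and an item of $G$, or*
- *it equals $J\cup\{w\}$ with $w\in G\setminus I_J$.*

*This defines a predicate with $B\le 2+\binom{u}{k-2}+\sum_J B(I_J)$.*

*Proof.* Itemsets of the first kind are closed upwards. An itemset above $J\cup\{w\}$ contains some $w'\ge w$. It either contains $\hat y$ or, by the size limit, equals $J\cup\{w'\}$. So the labelling is monotone.

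Every infrequent itemset is above $\{\hat y,\bot\}$ or above some $J\cup\{w\}$ with $w$ minimal in $G\setminus I_J$. Every frequent itemset is below one of the following frequent itemsets: $\{\hat y\}$; a set $J'\cup\{\top\}$ with $J'\subseteq U$ and $|J'|=k-2$; or a set $J\cup\{w\}$ with $w\in\max I_J$. Counting these sets gives the bound. ∎

**Example 3.2.** The *crown* has items $a_\sigma,b_\sigma$ for $\sigma\in[q]$, with $a_\sigma<b_{\sigma'}$ iff $\sigma\ne\sigma'$. Read $a_\sigma$ as "a remedy containing herb $\sigma$" and $b_\sigma$ as "the mixture of all herbs except $\sigma$". Add $\bot$ and $\top$. The ideal generated by $b_\tau$ has one maximal item, and its complement has the single minimal item $a_\tau$. Yet a question about $a_\sigma$ or $b_\sigma$ reveals only whether $\sigma=\tau$.

**Theorem 3.3.** *Fix $k\ge1$, and let $n$ and $s$ exceed a constant depending on $k$. There is a taxonomy with at most $n$ items on which identifying all predicates with $B\le s$ takes $\Omega(\min\{ns,n^k\})$ queries, even for randomized algorithms.*

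*Proof.* Let $G$ be the poset of Example 3.2 with $q=\lfloor n/4\rfloor-2\ge6$. Let $u$ be the largest integer in $[2k,n/2]$ such that $h=\binom u{k-1}$ satisfies $3h+2\le s$. Then $G[u]$ has at most $n$ items. Increasing $u$ by one at most doubles $h$, so $h=\Omega(\min\{s,n^{k-1}\})$.

For each $J$ choose $\tau_J\in[q]$, and let $I_J$ be generated by $b_{\tau_J}$. Since $\binom u{k-2}\le h$, Lemma 3.1 gives $q^h$ distinct predicates with $B\le s$. The only queries whose answers vary are $J\cup\{a_\sigma\}$ and $J\cup\{b_\sigma\}$. Each tests whether $\tau_J=\sigma$, and we call it a *hit* if so. We may assume that the algorithm never tests $J$ again after a hit.

Suppose that $hq/36$ queries suffice, and stop the algorithm after $L=\lfloor hq/6\rfloor\ge h$ queries. For some fixed choice of its coins, it is still correct on half of the $q^h$ predicates. A run is determined by the positions of its at most $h$ hits, so the number of possible outputs is at most
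$$\sum_{i\le h}\binom Li\le (eL/h)^h\le (e/6)^h q^h<q^h/2 .$$
This is a contradiction. Hence more than $hq/36$ queries are needed. ∎

### Upper Bound

The obstacle noted in [1] is that a one-item modification of an itemset may violate the size limit. For upward moves, however, some legal modification always makes progress. Write $A+i=\max(A\cup\{i\})$.

**Lemma 3.4.** *If $A<A'$ are itemsets, then some $i\in A'$ satisfies $|A+i|\le k$ and $A<A+i\le A'$.*

*Proof.* If $A\subsetneq A'$, take any $i\in A'\setminus A$. Otherwise, take $a\in A\setminus A'$ and $i\in A'$ with $a<i$. Then $A+i\subseteq(A\setminus\{a\})\cup\{i\}$. ∎

**Algorithm 1.** While some itemset is unclassified, query a minimal unclassified itemset $A$.

- If $A$ is infrequent, output it as an MII.
- Otherwise, mark all items untried. While some untried $i$ satisfies $A+i\ne A$ and $|A+i|\le k$, mark it tried, query $A+i$, and replace $A$ by $A+i$ if the answer is "frequent". Then output $A$ as an MFI.

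**Theorem 3.5.** *Algorithm 1 finds the border with at most $|\mathit{mii}|+(n+1)|\mathit{mfi}|$ queries. For fixed $k$, it runs in polynomial time and asks $O(n^k)$ distinct queries.*

*Proof.* All itemsets properly below a minimal unclassified itemset are known to be frequent. So the first branch outputs a new MII.

In the second branch, suppose that the final $A$ is not an MFI. By Lemma 3.4, some itemset $A+i>A$ is frequent. As the loop has ended, $i$ was tried when the current itemset was some $A_0\le A$. The answer for $A_0+i\le A+i$ was "frequent", so $i$ is below an item of $A$. This contradicts $A+i>A$.

The MFI is new because it is above a previously unclassified itemset. It costs at most $n+1$ queries. The remaining claims hold because there are $O(n^k)$ itemsets. ∎

## 4 Computational Complexity

Algorithm 1 is optimal on the worst taxonomies. We now ask whether an efficient algorithm can do better on taxonomies that allow it.

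The idea is to attach an NP statement to each index $\sigma$ of a crown. We arrange that a predicate can single out $\sigma$ with a small border only if that border contains a proof of the statement. If just one statement is true, an algorithm with unlimited time knows where to look, whereas an efficient one has to search.

### 4.1 A Taxonomy That Checks Proofs

A *system* over an alphabet $\Sigma$ has variables $1,\dots,m$ and *clauses* $K_1,\dots,K_r\subseteq[m]\times\Sigma$, where $r\ge1$. It is *$k$-satisfiable* if there are lists $L_j\subseteq\Sigma$ with $|L_j|\le k$ such that every clause contains a pair $(j,v)$ with $v\in L_j$. An assignment $z\in\Sigma^m$ *satisfies* the system if the lists $\{z_j\}$ have this property. A CNF formula is a system over $\{0,1\}$.

We need two known tools. The first follows from the hardness of Label Cover, as shown in Appendix A. The second is a special case of Sudan's list-decoding theorem [18].

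**Lemma 4.1.** *For each $k$, there are an alphabet $\Sigma$ and a polynomial-time map from Boolean circuits to systems over $\Sigma$ with the following property. Satisfiable circuits give satisfiable systems, and unsatisfiable circuits give systems that are not $k$-satisfiable.*

**Lemma 4.2** ([18]). *Let $q$ be prime and $D\ge1$. Given sets $S_\alpha\subseteq\mathbb F_q$ with $|S_\alpha|<q/(4D)$ for all $\alpha\in\mathbb F_q$, one can list in time $\mathrm{poly}(q,D)$ all polynomials $P$ of degree at most $D$ such that $P(\alpha)\in S_\alpha$ for every $\alpha$.*

**The construction.** Take $q\ge2$ systems $\Lambda_\sigma$, indexed by *tags* $\sigma$. By adding variables and repeating clauses, assume that each has $m$ variables and $r$ clauses $K_{\sigma,1},\dots,K_{\sigma,r}$. Put $t=qm|\Sigma|$. The taxonomy $\Psi(\Lambda)$ has the following items:

- $a_{\sigma,j,v}$ and $b_{\sigma,j,v}$ for each tag $\sigma$, variable $j$ and value $v\in\Sigma$; these items *have tag $\sigma$*;
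- $t$ copies $c_{g,1},\dots,c_{g,t}$ for each clause index $g\in[r]$;
- $t$ copies $d_{j,1},\dots,d_{j,t}$ for each variable $j$.

Thus $n=(m+r+2)t$. The only strict comparabilities are
$$
\begin{aligned}
a_{\sigma',j',v'}&<b_{\sigma,j,v} &&\text{if } \sigma'\ne\sigma,\text{ or if } j'=j \text{ and } v'\ne v,\\
c_{g,i}&<b_{\sigma,j,v} &&\text{if } (j,v)\in K_{\sigma,g},\\
a_{\sigma,j,v}&<d_{j,i} &&\text{always.}
\end{aligned}
$$

Suppose that $z$ satisfies $\Lambda_\tau$, and let $I(\tau,z)$ be the ideal generated by the $m$ items $b_{\tau,j,z_j}$. It contains all $c$-items, and all $a$-items except the $m$ items $a_{\tau,j,z_j}$. Every $d$-item and every other $b$-item is above one of these exceptions. They are therefore exactly the minimal items outside $I(\tau,z)$.

To analyze arbitrary predicates, call an item *used* if it belongs to some MFI or MII. At most $kB$ items are used.

**Lemma 4.3.** *In any taxonomy, let $w'$ be an unused item. Suppose that every proper ancestor of $w'$ is a proper ancestor of $w$, and every used proper descendant of $w'$ is a proper descendant of $w$. Then $w$ is unused.*

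*Proof.* Let $X$ be an itemset containing $w$, and put $X'=\max((X\setminus\{w\})\cup\{w'\})$.

If $X'$ is frequent, take an MFI $M\ge X'$. Since $w'\notin M$, the set $M$ contains a proper descendant of $w'$, and hence of $w$. So $M>X$.

If $X'$ is infrequent, take an MII $N\le X'$. Since $w'\notin N$, each item of $N$ is below an item of $X\setminus\{w\}$ or properly below $w$. So $N<X$.

In both cases $X$ is outside the border. ∎

**Proposition 4.4.** *Suppose that $\Lambda_\tau$ is the only $k$-satisfiable system. Consider a predicate on $\Psi(\Lambda)$ with $kB<t/2$. Then every used item has tag $\tau$.*

*Proof.* If $\emptyset$ is infrequent, no item is used, so assume it is frequent. Each group of $t$ copies has an unused member. By Lemma 4.3, all $c$-items and $d$-items are unused.

The item $d_{j,1}$ is maximal and unused, so $\{d_{j,1}\}$ is below no MFI. It is therefore above an MII $N_j$, which is a nonempty set of at most $k$ items of the form $a_{\cdot,j,\cdot}$.

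Take any $a\in N_1$ and let $\sigma$ be its tag. We claim that the lists
$$L_j=\{v: a_{\sigma,j,v}\in N_j\}$$
show that $\Lambda_\sigma$ is $k$-satisfiable. Fix $g\in[r]$, and consider the itemset $X=(N_1\setminus\{a\})\cup\{c_{g,1}\}$. All its items are minimal, and $c_{g,1}$ is unused. An MII below $X$ would thus be a proper subset of $N_1$, which is impossible. So $X$ is below an MFI $M$.

As $c_{g,1}$ is unused, $M$ contains some $b_{\sigma',j,v}>c_{g,1}$. We have $N_1\not\le M$, so this item is not above $a$. Hence $\sigma'=\sigma$ and $(j,v)\in K_{\sigma,g}$. We also have $N_j\not\le M$. The only item $a_{\cdot,j,\cdot}$ that is not below $b_{\sigma,j,v}$ is $a_{\sigma,j,v}$, so $v\in L_j$. This proves the claim.

It follows that all items of $N_1$ have tag $\tau$. Any itemset containing a $b$-item with another tag is then properly above $N_1$, so these $b$-items are unused.

It remains to consider the $a$-items with tags other than $\tau$. They are minimal and all have the same used proper descendants. There are $(q-1)m|\Sigma|\ge t/2$ of them, so one is unused. By Lemma 4.3, all of them are. ∎

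### 4.2 Small Outputs

**Theorem 4.5.** *Fix $k\ge1$ and $0<\varepsilon<1/2$. There is a class $\mathcal T$ of taxonomies, with no chains of three items, for which the following hold.*

*(a) On each $\Psi\in\mathcal T$, some deterministic algorithm identifies every predicate and uses $O(B)$ queries whenever $B\le n^{1-\varepsilon}$. The constant depends only on $k$. For $k=1$, the bound holds for all $B$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm identifies every predicate with $B\le n^{\varepsilon}$ using $n^{1-\varepsilon}B$ queries on all sufficiently large $\Psi\in\mathcal T$.*

*Proof.* Take $\Sigma$ from Lemma 4.1. Let $\mathcal T$ consist of the taxonomies $\Psi(\Lambda)$ for which exactly one system is $k$-satisfiable and $t/(2k)>n^{1-\varepsilon}$.

*Upper bound.* Find the tag $\tau$ of that system by exhaustive search, without any queries. Let $R$ be the set of items with tag $\tau$. Among the itemsets contained in $R$, repeatedly query a minimal unclassified one until none remains.

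Suppose that $kB<t/2$. By Proposition 4.4, every border itemset is contained in $R$. So this phase classifies all itemsets, and each infrequent query is an MII. Each frequent query is below an MFI, whose items have at most $k|\Sigma|$ ancestors in $R$ in total. The number of queries is thus at most $|\mathit{mii}|+2^{k|\Sigma|}|\mathit{mfi}|$.

If unclassified itemsets remain, query all singletons of $a$-items and $b$-items, and then everything still unclassified. For $k=1$, the queries in this last step are singletons of $c$-items or $d$-items. Everything properly below them is frequent and everything properly above them is infrequent, so they belong to the border. Hence, for $k=1$ and $B\ge t/2$, at most $2t+1+B\le6B$ distinct queries are asked.

*Hardness.* Suppose that an algorithm $\mathcal A$ as in (b) exists. We show how to find the satisfying assignment $\omega$ of a uniquely satisfiable formula $\varphi$ in randomized polynomial time. By the theorem of Valiant and Vazirani [19], this implies $\mathrm{NP}=\mathrm{RP}$.

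Let $\ell$ be the size of $\varphi$. Choose a prime $q\in[\ell^C,2\ell^C]$, where $C$ is a large constant. We assume that $\ell$ is large enough that $\log_2q\le\ell$. Then none of the exponents hidden in $\ell^{O(1)}$ below depends on $C$.

For a bit string $\eta$, let $P_\eta(X)=\sum_i\eta_iX^i\in\mathbb F_q[X]$. For $\alpha,\sigma\in\mathbb F_q$, apply Lemma 4.1 to a circuit that tests
$$\varphi(\eta)\ \wedge\ P_\eta(\alpha)=\sigma .$$
For each $\alpha$, the resulting $q$ systems define a taxonomy $\Psi_\alpha$ with $m,r\le\ell^{O(1)}$ and $q\le n\le q\ell^{O(1)}$. The system with tag $\tau=P_\omega(\alpha)$ has a satisfying assignment $z$, and no other system is $k$-satisfiable.

Let $f_\alpha$ be the predicate whose frequent itemsets are those contained in $I(\tau,z)$. Its MIIs are the $m$ singletons $\{a_{\tau,j,z_j}\}$, and it has at most $(m+1)^k$ MFIs. Thus $B\le s:=m+(m+1)^k\le\ell^{O(1)}$. For large $C$, we have $s\le n^\varepsilon$ and $\Psi_\alpha\in\mathcal T$.

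Simulate $\mathcal A$ on $\Psi_\alpha$, answering "frequent" exactly when the query contains no $b$-item and no $d$-item. Stop if it exceeds its time bound or $6n^{1-\varepsilon}s$ queries. Record all tags that occur in the queries. If $\mathcal A$ halts, also record one tag occurring in its output, if there is any.

The simulated answers agree with $f_\alpha$ on every query that contains no item of tag $\tau$. With probability at least $1/2$, the real run on $f_\alpha$ with the same coins is correct and within the query limit. If that run queries an item of tag $\tau$, the simulation follows it up to that query. Otherwise the simulation follows it to the end and outputs the correct border. In both cases $\tau$ is recorded.

Repeat the simulation $\ell$ times, and let $S_\alpha$ be the set of recorded tags. For large $C$,
$$|S_\alpha|\le \ell\,(6kn^{1-\varepsilon}s+1)\le q^{1-\varepsilon}\ell^{O(1)}<q/(4\ell).$$
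With probability at least $1-q2^{-\ell}$, we have $P_\omega(\alpha)\in S_\alpha$ for every $\alpha$. Lemma 4.2 then produces a list containing $P_\omega$. We find $\omega$ by testing the coefficient vectors against $\varphi$. ∎

### 4.3 Large Outputs and Preprocessing

The hardness in Theorem 4.5 disappears once $\tau$ is known. We now let the predicate pose a fresh hard instance at each of many addresses.

Recall that UP consists of the NP languages having a verifier that accepts at most one witness per input. The assumption $\mathrm{UP}\not\subseteq\mathrm{P/poly}$ holds, for example, if factoring has no polynomial-size circuits.

**Theorem 4.6.** *Let $k=2$ and $0<\varepsilon<1/2$, and assume $\mathrm{UP}\not\subseteq\mathrm{P/poly}$. There are taxonomies $\Psi_\ell$, constructible in time $\mathrm{poly}(\ell)$, with $n=n(\ell)$ items, and bounds $s=s(\ell)\le n$, for which the following hold.*

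*(a) A deterministic algorithm identifies all predicates with $B\le s$ using $O(n^{1+\varepsilon})$ queries.*

*(b) No randomized polynomial-time algorithm does so with $n^{2-\varepsilon}$ queries for all large $\ell$, even when given polynomially many bits of advice about $\Psi_\ell$.*

*Proof.* Take $\mathcal L\in\mathrm{UP}\setminus\mathrm{P/poly}$, with an unambiguous verifier $V$ whose witnesses for $\ell$-bit inputs have length $D\le\ell^{O(1)}$. Choose $q$ and define $P_\eta$ as in the previous proof.

*Construction.* For $\sigma\in\mathbb F_q$, let $\Lambda_\sigma$ be the standard CNF encoding, with one variable per wire, of a circuit that takes inputs $x,\alpha,\eta$ and tests
$$V(x,\eta)\ \wedge\ P_\eta(\alpha)=\sigma .$$
The variables holding the bits of $x$ and $\alpha$ are called *public*, and have the same indices in all systems. Since $V$ is unambiguous, any values of the public variables extend to a satisfying assignment for at most one tag. After padding, add the clause $\{(j,0),(j,1)\}$ for every variable $j$ to every system.

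Extend $\Psi(\Lambda)$ as follows. For each public $j$ and each $v\in\{0,1\}$, add an item $e_{j,v}$ and $t$ copies $p_{j,v,i}$, with
$$e_{j,v}<p_{j,v,i}<b_{\sigma,j,v}\qquad\text{for all }\sigma\text{ and }i.$$
Add $\bot$ and $\top$, and call the result $G$. Put
$$u=\lfloor q/4\rfloor,\qquad \Psi_\ell=G[u],\qquad s=qm-1 .$$
Here $t=2qm$, $m\le\ell^{O(1)}$ and $q\le n\le q\ell^{O(1)}$.

When $z$ satisfies $\Lambda_\tau$, let $I(\tau,z)$ now be the ideal of $G$ generated by the items $b_{\tau,j,z_j}$. The minimal items outside it are the $a_{\tau,j,z_j}$ and, for public $j$, the $e_{j,1-z_j}$. So $B(I(\tau,z))\le3m$.

*Upper bound.* Suppose $B\le s$. Then $2B<t$, so all $c$-, $d$- and $p$-items are unused by Lemma 4.3.

Query $\emptyset$ and all singletons. Call $\hat y$, $\bot$, $\top$ and the $e$-items *hubs*. If $\{\top\}$ is infrequent, also call every frequent $b$-item a hub. Query all itemsets that contain a hub. There are two cases.

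**Case 1: $\{\top\}$ is infrequent.** Each $\{d_{j,i}\}$ is infrequent, because an MFI above it would contain $d_{j,i}$ or $\top$. An MII $N_j$ below $\{d_{j,1}\}$ consists of at most two items among $\bot$ and the $a_{\cdot,j,\cdot}$. If $\{b_{\sigma,j,v}\}$ is frequent, then $a_{\sigma,j,v}\in N_j$. So at most $2m$ of the $b$-items are hubs.

An itemset $X$ that is still unclassified is a pair of items from among the addresses and the $a$-, $c$- and $p$-items. Every itemset properly below $X$ has at most one item or contains a hub. Every itemset properly above $X$ contains a hub or an infrequent item. All of these are classified. Since $X$ is not, those below it are frequent and those above it are infrequent. So $X$ belongs to the border, and at most $B$ further queries finish the task.

**Case 2: $\{\top\}$ is frequent.** All itemsets within $G$ are classified. Fix an address $y$. If $\{y,\bot\}$ is infrequent or $\{y,\top\}$ is frequent, all pairs $\{y,w\}$ with $w\in G$ are classified too. Assume that neither holds.

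Each $\{y,d_{j,1}\}$ is infrequent, since an MFI above it would contain $d_{j,1}$ or lie above $\{y,\top\}$. An MII below it must contain $y$, cannot contain $d_{j,1}$, and is not below $\{y,\bot\}$. It therefore has the form $\{y,a_{\sigma_j,j,z_j}\}$. Fixing one such MII for each $j$, we obtain
$$\{y,b_{\sigma,j,v}\}\text{ frequent}\ \Longrightarrow\ \sigma=\sigma_1=\dots=\sigma_m\ \text{ and }\ v=z_j. \tag{1}$$

Each $\{y,c_{g,1}\}$ is frequent, because an MII below it would be below $\{y,\bot\}$. An MFI above it contains neither $c_{g,1}$ nor $\top$, so it contains a $b$-item above $c_{g,1}$. By (1), the $\sigma_j$ equal a common tag $\tau$, and $z$ satisfies $\Lambda_\tau$. The added clauses show that every $\{y,b_{\tau,j,z_j}\}$ is frequent.

For public $j$, it follows that $\{y,e_{j,z_j}\}$ is frequent. Conversely, suppose that $\{y,e_{j,v}\}$ is frequent. Since $p_{j,v,1}$ is unused, the same argument shows that $\{y,p_{j,v,1}\}$ is frequent, and then that some $\{y,b_{\sigma,j,v}\}$ is frequent. By (1), $v=z_j$.

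The hub queries have therefore revealed the public part of $z$. The algorithm computes $\tau$ from it by exhaustive search, and queries $\{y,w\}$ for the $4m$ items $w$ with tag $\tau$. It has now paired $y$ with all maximal items of $I(\tau,z)$ and all minimal items outside it. This classifies every $\{y,w\}$ with $w\in G$.

After doing this for all $y$, only pairs of addresses can remain unclassified. They belong to the border, as in Case 1.

In both cases there are $O(m)$ hubs. The total number of queries is $O(mn)$, which is $O(n^{1+\varepsilon})$ for large $C$.

*Hardness.* Suppose that an algorithm $\mathcal A$ as in (b) exists. Let $\Pi$ be the set of pairs $\pi=(x,\alpha)$ with $x\in\mathcal L\cap\{0,1\}^\ell$ and $\alpha\in\mathbb F_q$. For each $\pi$, put $\tau_\pi=P_\omega(\alpha)$, where $\omega$ is the witness for $x$. Fix an assignment $z$ that satisfies $\Lambda_{\tau_\pi}$ and has public part $\pi$, and put $I_\pi=I(\tau_\pi,z)$. Assigning one such ideal to each address gives, by Lemma 3.1, a predicate with $B\le3+3mu\le s$.

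A *hint* consists of an address $y$, ideals for all other addresses, and coins for $\mathcal A$. Given a hint and a pair $\pi$, we simulate $\mathcal A$ as though $y$ carried $I_\pi$. The hint determines all answers except those for pairs $\{y,w\}$ with $w\in G$. For these, answer "frequent" exactly when $w$ is $\bot$, an $a$-item, a $c$-item, or an $e$- or $p$-item that agrees with $\pi$. This rule needs only $\pi$, and it is correct unless $w$ has tag $\tau_\pi$.

Stop if $\mathcal A$ exceeds its time bound or makes more than $\lambda=6n^{2-\varepsilon}/u$ such queries. Record the tags in these queries. If $\mathcal A$ halts, also record the tag of one output MII consisting of $y$ and an $a$-item, if there is any. Say that the hint *covers* $\pi$ if $\tau_\pi$ is recorded. As before, this happens whenever the real run is correct and makes at most $\lambda$ such queries.

Let $\Pi'\subseteq\Pi$ be nonempty. Assign independent uniform elements of $\Pi'$ to the addresses, and choose $y$ and the coins uniformly. The expected number of queries $\{y,w\}$ with $w\in G$ is at most $n^{2-\varepsilon}/u$. So, with probability at least $1/2$, the resulting hint covers the pair assigned to $y$. That pair is uniform in $\Pi'$ and independent of the hint. Hence some hint covers at least half of $\Pi'$.

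Applying this repeatedly to the uncovered pairs gives $O(\ell)$ hints that together cover $\Pi$. Take these hints, and the advice of $\mathcal A$, as advice for length $\ell$. Given $x$, run all hints on $(x,\alpha)$ for each $\alpha$, and let $S_\alpha$ be the set of recorded tags. For large $C$,
$$|S_\alpha|\le O(\ell)(\lambda+1)\le q^{1-\varepsilon}\ell^{O(1)}<q/(4D).$$
If $x\in\mathcal L$, Lemma 4.2 recovers its witness. Accept exactly when some recovered string passes $V$. This puts $\mathcal L$ in $\mathrm{P/poly}$, a contradiction. ∎

### 4.4 Itemset Size as Part of the Input

Algorithm 1 takes time $n^{O(k)}$ even when $B$ is small. Under standard assumptions, the exponent has to grow with $k$. We use the fact that Hitting Set is NP-complete, and W[2]-complete when parameterized by the solution size [8].

**Proposition 4.7.** *Let $k$ be part of the input. No deterministic algorithm finds the border in time $\mathrm{poly}(n,B)$ unless $\mathrm P=\mathrm{NP}$. None finds it in time $F(k)\,\mathrm{poly}(n,B)$, with $F$ computable, unless $\mathrm{FPT}=\mathrm W[2]$.*

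*Proof.* Given sets $S_1,\dots,S_r\subseteq Y$ with $r\ge1$, take the items $Y\cup\{w_1,\dots,w_r\}$, with $y<w_i$ iff $y\in Y\setminus S_i$. Declare an itemset frequent iff it is below some $\{w_i\}$. Queries can be answered in polynomial time.

There are $r$ MFIs, and every MII containing some $w_i$ has two items. An itemset contained in $Y$ is infrequent iff it meets every $S_i$. Thus a hitting set of size at most $k$ exists iff some MII is contained in $Y$. If none exists, then $B\le n^2$.

Run the algorithm for the time allowed when $B=n^2$. Answer "yes" if it does not finish or if it outputs an MII contained in $Y$. ∎

## 5 Related Work

The closest work is [1], which supplies the model and the questions. Borders as a measure of query cost come from Mannila and Toivonen [15]. Algorithm 1 follows Gainanov's method [10], with the choice of minimal unclassified sets from Dualize and Advance [11]. Both were adapted to taxonomies in [1], and our only addition is Lemma 3.4.

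For the Boolean lattice with unrestricted queries, Kurz [13] studies the ratio between queries and border size and proves a logarithmic lower bound. The search hidden in a single crown is the familiar one in which each query eliminates one candidate [3]. Lemma 3.1 repeats it $\Theta(n^{k-1})$ times on only $n$ items.

Computational tradeoffs are well studied for learning from random examples. Decatur, Goldreich and Ron [7] derive them from cryptographic assumptions. Blanc, Koch, Strassle and Tan [6] derive them from NP-hardness, using concepts that encode NP witnesses. Those works design the concept class. Here we choose only the partial order, and the upper bounds must hold for all monotone predicates with a small border. Proposition 4.4 and the proof of Theorem 4.6(a) provide this control.

Several ingredients of our reductions are borrowed. Penalizing a violated clause through many copies of a vertex is the device used for minimum maximal independent sets [12]. The clauses in Appendix A follow the set-cover reduction of Lund and Yannakakis [14]. Recovering a unique witness from lists of candidate Reed–Solomon symbols is due to Sivakumar [17]. The covering argument that turns solved instances into advice is in the style of Amir, Beigel and Gasarch [2].

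For unrestricted itemsets, finding an unclassified itemset is dualization over a distributive lattice, which Elbassioni solves in quasi-polynomial time [9]. Proposition 4.7 shows that a size limit given in the input makes mining NP-hard. Babin and Kuznetsov [5] prove a related hardness result for general lattices given by their irreducible elements.

## 6 Conclusion

For itemsets of a fixed maximum size, about $n$ questions per border element are sufficient, and in the worst case necessary for borders of size up to about $n^{k-1}$. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time algorithms pay nearly this whole factor even on taxonomies and outputs for which a constant factor is achievable.

Our separations use outputs of size at most $n$. For $k\ge3$, we do not know whether a nearly linear gap persists up to outputs of size $n^{k-1}$. Our constructions also depend on the limit on question size, so they leave open whether unrestricted itemset mining has a similar tradeoff.

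## Appendix A: Supplementary Proof

*Proof of Lemma 4.1.* The PCP theorem [4] and parallel repetition [16] give the following statement. For every $\delta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from circuits to nonempty lists of constraints $\rho(z_j)=z_{j'}$, where $j\ne j'$ and $\rho:\Sigma\to\Sigma$. If the circuit is satisfiable, some assignment meets all constraints. Otherwise, no assignment meets more than a $\delta$ fraction of them.

Take $\delta<1/k^2$. For each constraint and each $S\subseteq\Sigma$, create the clause
$$\{(j,v):\rho(v)\in S\}\ \cup\ \{(j',v'):v'\notin S\}.$$
An assignment that meets the constraint satisfies all these clauses.

Conversely, suppose that lists of size at most $k$ satisfy all clauses. For each constraint, the clause with $S=L_{j'}$ yields some $v\in L_j$ with $\rho(v)\in L_{j'}$. Choose a value independently and uniformly from each nonempty list. Every constraint is then met with probability at least $1/k^2>\delta$, so the circuit is satisfiable. ∎
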